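# Continua of Maximum Likelihood Points in Phylogenetic Trees: An Exact Criterion for Four Taxa

Claude

*Autonomous unpublished manuscript*

Chor, Hendy, Holland, and Penny exhibited four-taxon data whose likelihood, under the symmetric two-state model, is maximized along a whole curve of edge lengths. We determine all such data. A given quartet tree carries a continuum of maximum likelihood (ML) points with finite edge lengths exactly when the pattern counts satisfy one of three explicit conditions. In every other case it has only finitely many local maxima with finite edge lengths. We give the continua in closed form. We also show that $c$ sites generated on a quartet tree produce such a continuum on that tree with probability at most $c^{-1/2}$, and that this order is attained. The same authors expected that no continuum can arise when every site pattern is observed. For finite edge lengths, we prove this for all trees on at most five taxa and, for any number of taxa, for trees made of leaves and cherries attached to one vertex. For other trees the question remains open.

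Key words: maximum likelihood, phylogenetic trees, multiple optima, quartets, algebraic curves.

## Introduction

Edge lengths are routinely estimated by maximizing the likelihood on a tree (Felsenstein 1981). The estimate need not be unique, and in the worst case the optimal points form a ridge, so that the reported lengths depend on where the search started. It is therefore useful to know which data have this property. We study the question for the two-state model of Neyman (1971).

### Previous Work

Steel (1994) found data with two ML points, both having infinitely long edges. Rogers and Swofford (1999) reported that multiple maxima on the generating tree are rare in simulations. Chor et al. (2000, Theorem 1) then showed, by computer algebra, that three particular four-taxon data sets have a continuum of ML points with finite edge lengths. They listed 74 similar data sets. All of these lack some site patterns, and the authors expected that a continuum is impossible when every pattern is present.

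Later exact results concern other situations. There are analytic solutions for three taxa (Hill, Roch, and Rodriguez 2024) and for four taxa under a molecular clock (Chor, Khetan, and Snir 2003). Algebraic methods count or compute the critical points on small trees for generic data (Hoşten, Khetan, and Sturmfels 2005; Kosta and Kubjas 2019; García Puente, Garrote-López, and Shehu 2024; Hill and Rodriguez 2024). They do not say which special count vectors give infinitely many. Dinh and Matsen (2017) describe the likelihood as a function of a single edge. Clancy, Lyu, and Roch (2025) prove concavity near the generating lengths when edges are short and sequences are long. Foroughmand-Araabi and Goliaei (2026) study the complexity of approximating the optimum on a fixed tree.

### Our Work

We replace the examples of Chor et al. (2000) by a necessary and sufficient condition, valid for all four-taxon data (Theorem 1). We prove their expectation about complete data for a family of trees that includes every tree on at most five taxa (Theorem 2). We then use the criterion to bound how often a continuum occurs on four taxa (Theorem 3). No proof relies on machine computation.

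To exclude a continuum, we extend it to a complex curve and examine the likelihood equations at the poles of the parameters. The link between infinite critical sets and behavior at infinity is known from the study of hyperplane arrangements (Cohen et al. 2011) and from likelihood geometry (Huh 2013; Huh and Sturmfels 2014). What we add is an analysis of these poles for trees that needs no genericity assumption.

The next section fixes notation. *Results and Discussion* states the theorems, *Methods* proves them, and *Conclusions* lists what remains open.

## Background and Definitions

The states are $\pm1$, and the root state is uniform. An edge $e$ of length $q_e\in[0,\infty]$ changes the state with probability $(1-\theta_e)/2$, where $\theta_e=e^{-2q_e}\in[0,1]$.

A *pattern* is an assignment $x$ of states to the $n$ leaves, identified with $-x$. As in Chor et al. (2000), we name it by the set $\alpha$ of taxa whose state differs from that of taxon $n$. Its count is $\hat s_\alpha$ and its probability is $s_\alpha$. The sequence length is $c=\sum_\alpha\hat s_\alpha\ge1$. The log likelihood is, up to a constant,
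$$\ell=\sum_{\hat s_\alpha>0}\hat s_\alpha\ln s_\alpha .$$
The data are *complete* if every $\hat s_\alpha$ is positive. For four taxa we write
$$\hat{\mathbf s}=[\hat s_\emptyset,\hat s_1,\hat s_2,\hat s_{12},\hat s_3,\hat s_{13},\hat s_{23},\hat s_{123}].$$

An *ML point on $T$* maximizes the likelihood over the cube $[0,1]^{E(T)}$. Local maxima are also taken relative to this cube. A point has finite edge lengths if all $\theta_e>0$. Zero lengths are allowed. We count only points with finite edge lengths, since infinite edges make the parameters unidentifiable and create continua for a trivial reason.

A *cherry* is a pair of leaves adjacent to a common vertex of degree three.

DEFINITION 1. A *spider* is a tree with a central vertex of degree at least three, each of whose branches is a single leaf or a cherry. These branches are its *legs*.

Every phylogenetic tree on three, four, or five taxa is a spider. So are all stars, and so is the binary tree on six taxa with three cherries.

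On the tree $(12)(34)$, let $\theta_1,\dots,\theta_4$ belong to the pendant edges and $\theta_5$ to the internal edge. For $a,b\in\{+,-\}$ put
$$\pi=\theta_1\theta_2,\quad \pi'=\theta_3\theta_4,\quad f_a=\frac{\theta_1+a\theta_2}{1+a\pi},\quad f'_b=\frac{\theta_3+b\theta_4}{1+b\pi'}.$$
When $0<\pi,\pi'<1$, we use the coordinates $\pi$, $\pi'$ and
$$\varphi=f_-/f_+,\qquad \psi=f'_-/f'_+,\qquad m=\theta_5f_+f'_+ .$$
Let $K=(1-\pi)^2/(4\pi)$ and $K'=(1-\pi')^2/(4\pi')$. By Lemma 1 below, $\varphi$ and $\psi$ range over $[-1,1]$, and
$$\theta_5^2=m^2\,\bigl(1+K(1-\varphi^2)\bigr)\bigl(1+K'(1-\psi^2)\bigr).\tag{1}$$

## Results and Discussion

### Main Results

THEOREM 1. *Let $\hat{\mathbf s}$ be any data on four taxa, and let $T=(12)(34)$. The following are equivalent:*

*(i) The likelihood on $T$ has infinitely many local maxima with finite edge lengths.*

*(ii) There is a continuum of ML points on $T$ with finite edge lengths.*

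*(iii) One of the following three conditions holds.*

**(I)** $\hat s_1=\hat s_2=\hat s_3=\hat s_{123}=0$, *and*
$$\hat s_\emptyset\hat s_{12}>\hat s_{13}\hat s_{23},\qquad \hat s_\emptyset\hat s_{13}>\hat s_{12}\hat s_{23},\qquad \hat s_\emptyset\hat s_{23}>\hat s_{12}\hat s_{13}.$$

**(II)** $\hat s_3=\hat s_{123}=0$, $\ \hat s_1=\hat s_2>0$, $\ \hat s_{13}=\hat s_{23}>0$, $\ \hat s_\emptyset>\hat s_{12}$, *and* $\hat s_\emptyset\hat s_{12}>(\hat s_1+\hat s_{13})^2$.

**(III)** $\hat s_1=\hat s_2=0$, $\ \hat s_3=\hat s_{123}>0$, $\ \hat s_{13}=\hat s_{23}>0$, $\ \hat s_\emptyset>\hat s_{12}$, *and* $\hat s_\emptyset\hat s_{12}>(\hat s_3+\hat s_{13})^2$.

*Under (I), all three quartet trees carry a continuum, and the trees of highest likelihood are exactly the most parsimonious ones.*

The proof also gives the whole ML set on $T$ in these cases. Let $w=\hat s_\emptyset+\hat s_{12}$ and $w'=\hat s_{13}+\hat s_{23}$. At every ML point, $\pi$ and $\pi'$ are the averages of $x_1x_2$ and $x_3x_4$ over the sites, and $m=(\hat s_\emptyset-\hat s_{12})/w$. The remaining coordinates satisfy
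$$\text{(I)}\ \ \varphi\psi=\frac{\hat s_{13}-\hat s_{23}}{w'm},\qquad\quad \text{(II)}\ \ \varphi=0,\qquad\quad \text{(III)}\ \ \psi=0 .\tag{2}$$
The ML set is the part of this curve in $[-1,1]^2$ on which (1) is at most 1.

Under (I), it consists of four disjoint arcs if $w\hat s_{12}<w'\min(\hat s_{13},\hat s_{23})$. Otherwise it consists of two arcs, which cross if $\hat s_{13}=\hat s_{23}$ and are disjoint if not. Under (II) and (III), it consists of one or two arcs. For these last two conditions we do not determine when $T$ beats the other two trees.

A continuum on four taxa thus requires at least two unobserved patterns. The next theorem shows that unobserved patterns are also necessary on many larger trees.

THEOREM 2. *For complete data, the likelihood on any spider has only finitely many local maxima with finite edge lengths. In particular, complete data on at most five taxa never give a continuum of ML points with finite edge lengths, on any tree.*

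Theorem 1 also tells us how often the model itself produces a continuum.

THEOREM 3. *Generate $c$ independent sites on $T=(12)(34)$, with arbitrary edge lengths. The probability that $T$ carries a continuum of ML points with finite edge lengths is at most $c^{-1/2}$. There is a constant $\kappa>0$ such that, for all large $c$, some positive finite edge lengths (depending on $c$) make this probability at least $\kappa c^{-1/2}$.*

### Additional Data Sets

Table 1 applies the criterion to the data sets (A), (B), and (C) of Chor et al. (2000) and to four others.

**Table 1. Continua on the tree (12)(34)**

| Data $\hat{\mathbf s}$ | Condition | ML points with finite edge lengths |
|---|---|---|
| (A) [7, 0, 0, 1, 0, 1, 1, 0] | (I) | two crossing arcs |
| (B) [14, 0, 0, 3, 0, 2, 1, 0] | (I) | two disjoint arcs |
| (C) [10, 2, 2, 4, 0, 1, 1, 0] | (II) | one arc |
| [2, 0, 0, 1, 0, 1, 1, 0] | (I) | two crossing arcs |
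| [5, 0, 0, 1, 0, 2, 2, 0] | (I) | four disjoint arcs |
| [6, 0, 0, 3, 0, 2, 1, 0] | none | finitely many |
| [10, 2, 3, 4, 0, 1, 1, 0] | none | finitely many |

The fourth row has five sites, the fewest that the criterion allows. The fifth row attains the largest possible number of components. The last two rows have the same zeros as (B) and (C), so missing patterns alone do not force a continuum. In particular, one additional site destroys the ridge of (C).

## Methods

We first factor the likelihood along cherries. We then derive an identity that holds at the poles of any curve of critical points. The *Proofs* section applies both tools.

A *face* of the cube is obtained by setting $\theta_e=1$ on some edges and requiring $0<\theta_e<1$ on the rest. The *open face* has no $\theta_e$ equal to 1. The likelihood is positive on the open face, and therefore at every local maximum. A local maximum with finite edge lengths is thus a critical point of $\ell$ restricted to its face. There are finitely many faces, so we count critical points face by face.

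### Cherries and the Likelihood Function

LEMMA 1. *Let leaves 1 and 2 form a cherry whose vertex has state $\sigma$, and let $a=x_1x_2$. If $\pi<1$, then*
$$\Pr(x_1,x_2\mid\sigma)=\frac{1+a\pi}{2}\cdot\frac{1+\sigma x_1f_a}{2}.$$
*For fixed $\pi\in(0,1)$, the coordinate $\varphi$ increases from $-1$ to $1$, with positive derivative, as $\theta_1$ increases from $\pi$ to $1$. Moreover, $f_+^{-2}=1+K(1-\varphi^2)$.*

PROOF. The first formula is the expansion of $(1+\sigma x_1\theta_1)(1+\sigma x_2\theta_2)/4$. The second claim follows from
$$\varphi=\frac{1+\pi}{1-\pi}\cdot\frac{\theta_1^2-\pi}{\theta_1^2+\pi}.$$
The third follows from $(1+\pi)^2f_+^2-(1-\pi)^2f_-^2=4\pi$. □

On $(12)(34)$, define the *class* of a pattern as $(a,b)=(x_1x_2,x_3x_4)$. Each class contains two patterns, distinguished by the sign of $x_1x_3$. We denote their counts by $u^\pm_{ab}$ and put $w_{ab}=u^+_{ab}+u^-_{ab}$.

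| Class | $u^+_{ab}$ | $u^-_{ab}$ | $m_{ab}=\theta_5f_af'_b$ |
|---|---|---|---|
| $(+,+)$ | $\hat s_\emptyset$ | $\hat s_{12}$ | $m$ |
| $(-,+)$ | $\hat s_2$ | $\hat s_1$ | $m\varphi$ |
| $(+,-)$ | $\hat s_{123}$ | $\hat s_3$ | $m\psi$ |
| $(-,-)$ | $\hat s_{13}$ | $\hat s_{23}$ | $m\varphi\psi$ |

By Lemma 1, these patterns have probabilities
$$\tfrac18(1+a\pi)(1+b\pi')(1\pm m_{ab}).\tag{3}$$
The independence of $a$ and $b$, and the relation $m_{++}m_{--}=m_{+-}m_{-+}$, express the two invariants of Cavender and Felsenstein (1987). Up to a constant,
$$\ell=\sum_{a,b}w_{ab}\ln(1+a\pi)+\sum_{a,b}w_{ab}\ln(1+b\pi')+\sum_{a,b}F_{ab}(m_{ab}),\tag{4}$$
where $F_{ab}(y)=u^+_{ab}\ln(1+y)+u^-_{ab}\ln(1-y)$.

The first two sums are strictly concave. They are maximized at the averages $\hat\pi$ and $\hat\pi'$ of $a$ and $b$ over the sites. If $w_{ab}>0$, then $F_{ab}$ is strictly concave and is maximized at $\hat m_{ab}=(u^+_{ab}-u^-_{ab})/w_{ab}$.

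Call a point an *exact fit* if $\pi=\hat\pi$, $\pi'=\hat\pi'$, and $m_{ab}=\hat m_{ab}$ for every observed class. An exact fit maximizes each part of (4) separately. Hence, if an exact fit exists, the ML points on $T$ are precisely the exact fits.

Now consider the open face of a spider with $k$ legs. We assign *variables* to the legs. A leaf has one variable, its parameter $\theta$. A cherry, joined to the center by an edge with parameter $\theta_0$, has the two variables $\theta_0f_+$ and $\theta_0f_-$. We index all variables by $v$ and write them as $h_v$. They lie in $(-1,1)$, and the first variable of each leg is positive. By Lemma 1, the $h_v$ and the products $\pi$ of the cherries form a coordinate system on the open face.

A pattern $\alpha$ selects one variable from each leg, choosing $\theta_0f_a$ in a cherry whose two states have product $a$. We write $v\in\alpha$ for the selected variables. The pattern also gives each of them a sign $x_v$, the state of the first leaf of that leg. All selections and signs are possible, and the signs are defined up to simultaneous reversal. Put
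$$z_v=\frac{1+h_v}{1-h_v},\qquad Z_\alpha=\prod_{v\in\alpha}z_v^{x_v},\qquad t(z)=\frac{z-1}{z+1},$$
so that $h_v=t(z_v)$. By Lemma 1, $s_\alpha$ is the product of the cherry factors $(1+a\pi)/2$ and
$$g_\alpha=2^{-k}\Bigl[\prod_{v\in\alpha}(1+x_vh_v)+\prod_{v\in\alpha}(1-x_vh_v)\Bigr]=\frac{1+Z_\alpha}{\prod_{v\in\alpha}(1+z_v^{x_v})}.\tag{5}$$
At a critical point, each $\pi$ is determined by the data. Differentiating with respect to $\ln z_v$ gives
$$\sum_{\alpha\ni v}\hat s_\alpha\bigl(x_v\,t(Z_\alpha)-h_v\bigr)=0\qquad\text{for every }v.\tag{6}$$

### Curves of Critical Points

The critical points on a face form a semialgebraic set. If this set is infinite, it contains a semialgebraic arc, whose Zariski closure is a complex algebraic curve (Bochnak, Coste, and Roy 1998, chap. 2). Choose an irreducible component that contains infinitely many of the critical points, and let $\Gamma$ be its smooth projective model. We call $\Gamma$ a *critical curve*.

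The coordinates are rational functions on $\Gamma$, not all constant, and the likelihood equations hold identically. We use two standard facts. A rational function on $\Gamma$ without poles is constant. The orders of a nonzero rational function at the points of $\Gamma$ sum to zero.

Let $\Gamma$ be a critical curve for the open face of a spider. None of $z_v$, $1+z_v$, and $1+Z_\alpha$ vanishes identically, since all are positive at the original critical points. Fix a point of $\Gamma$, with local coordinate $\tau$. For $j\ge1$, write $y\equiv_j y'$ if $y/y'=1+O(\tau^j)$, and define
$$S_j=\{v:z_v\equiv_j-1\},\qquad R_j=\{\alpha:Z_\alpha\equiv_j-1\},$$
$$d_j(\alpha)=\mathbf 1[\alpha\in R_j]-\#\{v\in\alpha:v\in S_j\}.$$
Thus $v\in S_j$ means that $h_v$ has a pole of order at least $j$. Similarly, $z_v\equiv_j1$ means that $h_v$ vanishes to order at least $j$. Note also that $z^2\equiv_j1$ implies $z\equiv_j\pm1$, and that $z^2\equiv_j-1$ implies $z\equiv_j\pm i$.

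LEMMA 2. *For arbitrary data, at every point of $\Gamma$:*

*(a) $\sum_\alpha\hat s_\alpha d_j(\alpha)=0$ for every $j\ge1$.*

*(b) $\operatorname{ord}g_\alpha=\sum_{j\ge1}d_j(\alpha)$ for every observed pattern $\alpha$.*

PROOF. Write $z_v=\beta_v\tau^{\nu_v}e^{2\varepsilon_v(\tau)}$, where $\beta_v\ne0$, $\nu_v$ is an integer, and $\varepsilon_v$ is holomorphic with $\varepsilon_v(0)=0$. For any family $(y_v)$, put $y_\alpha=\sum_{v\in\alpha}x_vy_v$. Multiplying (6) by $y_v$ and summing over $v$ gives
$$\sum_\alpha\hat s_\alpha\Bigl[y_\alpha t(Z_\alpha)-\sum_{v\in\alpha}y_vt(z_v)\Bigr]=0.\tag{7}$$

(a) Let $y_v$ consist of the terms of degree at least $j$ in the power series $\varepsilon_v$. We compute the limit of $y_\alpha t(Z_\alpha)$ as $\tau\to0$.

If $Z_\alpha$ does not tend to $-1$, then $t(Z_\alpha)$ is bounded and the limit is 0. Otherwise $Z_\alpha=-e^{2\varepsilon_\alpha}$ and $t(Z_\alpha)=\coth\varepsilon_\alpha$. In this case, if $\alpha\in R_j$, then $y_\alpha=\varepsilon_\alpha$ and the limit is 1. If $\alpha\notin R_j$, then $\varepsilon_\alpha$ has order less than $j$ and the limit is 0.

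In the same way, $y_vt(z_v)\to\mathbf 1[v\in S_j]$. So (7) tends to the identity in (a).

(b) Take $y_v=\nu_v$. Then $\nu_\alpha t(Z_\alpha)\to-|\nu_\alpha|$ and $\nu_vt(z_v)\to-|\nu_v|$, so
$$\sum_\alpha\hat s_\alpha\Bigl(\sum_{v\in\alpha}|\nu_v|-|\nu_\alpha|\Bigr)=0 .$$
Every summand is nonnegative. Hence, for an observed $\alpha$, the nonzero numbers $x_v\nu_v$ all have the same sign, and
$$\min(0,\nu_\alpha)=\sum_{v\in\alpha}\min(0,x_v\nu_v).$$
For any rational function $y\ne0,-1$ we have
$$\operatorname{ord}(1+y)=\min(0,\operatorname{ord}y)+\#\{j\ge1:y\equiv_j-1\}.$$
Apply this to each factor on the right of (5). The minima cancel, which leaves (b). □

### Proofs

PROOF OF THEOREM 1. Clearly (ii) implies (i). Steps 1–4 show that (i) requires infinitely many exact fits, of the forms listed in (2). Step 5 determines when these exist.

*Step 1: A pendant edge has length zero.* Say $\theta_1=1$. The likelihood is then the product of the likelihood of a single edge on $\{1,2\}$ and that of a three-leaf star on $\{1,3,4\}$, with separate parameters. The log likelihood of a single edge is strictly concave.

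On the open face of the three-leaf star, the three pairwise products of the parameters are coordinates. Hence so are three of the four pattern probabilities, and at a critical point these must equal the observed frequencies. On any other face, the star splits into two single edges. Each face considered in this step therefore has at most one critical point.

*Step 2: Only the internal edge has length zero.* This is the open face of the four-leaf star, a spider with variables $h_i=\theta_i$.

We first make an observation. Suppose $x_ix_l$ has the same value in all observed patterns. Then (6) gives $h_l=x_ix_lh_i$. Since the variables are positive, a critical point can exist only if $x_i=x_l$ in all observed patterns, and it has $h_i=h_l$.

Suppose there is a critical curve. The pairwise products determine the positive variables, so some product $h_ih_l$ is nonconstant and has a pole. Work at that pole. Every pattern contains all four variables, so $d_j\le0$ whenever $S_j\neq\emptyset$. By Lemma 2(a), $d_j$ then vanishes on the observed patterns. Hence $S_1$ has one element, say $S_1=\{1\}$.

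Let $M$ be the order of the pole of $h_1$, and write $\equiv$ for $\equiv_M$. All observed patterns lie in $R_M$, so they satisfy
$$z_2^{x_2}z_3^{x_3}z_4^{x_4}\equiv1 .$$
None of $z_2,z_3,z_4$ is $\equiv-1$. Consider the restrictions of the observed patterns to $\{2,3,4\}$. There are four possible restrictions, and any two differ by reversing one leaf $l$. If both occur, then $z_l^2\equiv1$, and so $z_l\equiv1$. There are three cases.

- *At least three restrictions occur.* Their pairwise differences involve all three leaves, so $z_2\equiv z_3\equiv z_4\equiv1$.
- *Exactly two occur.* Say they differ at leaf 2, so $z_2\equiv1$. The observation gives $x_3=x_4$ and $z_3=z_4$. Then $z_3^2\equiv1$, and again $z_2\equiv z_3\equiv z_4\equiv1$.
- *Only one occurs.* The observation gives $x_2=x_3=x_4$, and $h_2=h_3=h_4=:h$ at every critical point. On this locus the observed patterns have probabilities
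$$\tfrac18(1+3h^2)\Bigl(1\pm h_1\frac{3h+h^3}{1+3h^2}\Bigr).$$
Increasing $h$, while adjusting $h_1$ to keep the last factor fixed, changes $\ell$ at a positive rate. So there is no critical point.

In the first two cases $h_2,h_3,h_4$ vanish to order at least $M$, so no pairwise product has a pole. This is a contradiction. The face therefore has finitely many critical points.

*Step 3: The open face, with all four classes observed.* For arbitrary data, a critical point on the open face has $\pi=\hat\pi$ and $\pi'=\hat\pi'$, both in $(0,1)$. Let $G_{ab}$ be the derivative of $F_{ab}$ at $m_{ab}$, and put $\gamma=G_{--}$. Since $m>0$, differentiating (4) with respect to $\varphi$, $\psi$, and $m$ gives
$$G_{-+}=-\gamma\psi,\qquad G_{+-}=-\gamma\varphi,\qquad G_{++}=\gamma\varphi\psi.\tag{8}$$
Put $\mu=\gamma m\varphi\psi$ and
$$\Phi_{ab}(y)=\frac{u^+_{ab}\,y}{1+y}-\frac{u^-_{ab}\,y}{1-y}.$$
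Then (8) implies $\Phi_{ab}(m_{ab})=ab\,\mu$ for all four classes. Note that $\Phi_{ab}(0)=0$ and $\Phi_{ab}(\infty)=w_{ab}$.

Suppose all $w_{ab}$ are positive and there is a critical curve. Some $m_{ab}$ has a pole, and at that point $ab\,\mu$ takes the positive value $w_{ab}$. In particular $\mu\ne0$ there, so none of the four entries vanishes. Because $m_{++}m_{--}=m_{+-}m_{-+}$, some entry $m_{a'b'}$ with $a'b'=-ab$ also has a pole there. Then $-ab\,\mu$ is positive too, a contradiction. So there are finitely many critical points.

*Step 4: The open face, with an unobserved class.* Assume a critical point exists. Since $\hat\pi+\hat\pi'=2(w_{++}-w_{--})/c$ is positive, we have $w_{++}>0$.

If $w_{--}=0$, then $\gamma=0$, so all $G_{ab}$ vanish. The other three classes are observed, because $\hat\pi,\hat\pi'<1$. They determine $m$, $m\varphi$, and $m\psi$, so there is only one critical point.

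Otherwise $w_{--}>0$, and after exchanging the cherries if necessary, $w_{+-}=0$. Then $\gamma\varphi=0$ by (8), so $G_{++}=0$ and $m=\hat m_{++}$. A critical point with $\gamma\ne0$ has $\varphi=0$. This determines $\gamma$ and $G_{-+}$, and hence $\psi$, so there is at most one such point.

The critical points with $\gamma=0$ are exact fits. If $w_{-+}=0$, they satisfy $m\varphi\psi=\hat m_{--}$. If $w_{-+}>0$, they also satisfy $m\varphi=\hat m_{-+}$. In the latter case there can be more than one only if $\hat m_{-+}=\hat m_{--}=0$, and then they satisfy $\varphi=0$.

*Step 5: Existence of the exact fits.* By Lemma 1, the open face is described by $0<\pi,\pi'<1$, $|\varphi|,|\psi|<1$, $m>0$, and the requirement that (1) be less than 1. Below, $m=\hat m_{++}$, $\pi=\hat\pi$, and $\pi'=\hat\pi'$.

*First let $w_{+-}=w_{-+}=0$.* Then $\pi=\pi'=(w-w')/(w+w')$, so we need $w>w'>0$, and
$$K=K'=\frac{w'^2}{w^2-w'^2}.$$
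Put $\rho=\hat m_{--}/m$. The curve $\varphi\psi=\rho$ meets the open square, with $m>0$, exactly when $|\hat m_{--}|<\hat m_{++}$. Clearing denominators gives the last two inequalities of (I). Along the curve, (1) becomes
$$\theta_5^2=m^2\bigl[(1+K)^2+K^2\rho^2-K(1+K)(\varphi^2+\psi^2)\bigr].\tag{9}$$
This is smallest at the four points where the curve meets the boundary of the square. There $\varphi^2+\psi^2=1+\rho^2$, and
$$\theta_5^2=m^2(1+K-K\rho^2)=\frac{(\hat s_\emptyset-\hat s_{12})^2-(\hat s_{13}-\hat s_{23})^2}{w^2-w'^2}.$$
The open face contains exact fits exactly when this value is less than 1, and it then contains a continuum of them. That condition is $\hat s_\emptyset\hat s_{12}>\hat s_{13}\hat s_{23}$.

Conversely, the three inequalities of (I) force the four counts to be positive. Multiplying them in pairs shows that $\hat s_\emptyset$ exceeds the other three. They also give $w>w'$, since
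$$\hat s_\emptyset(w-w')>(\hat s_\emptyset-\hat s_{13})(\hat s_\emptyset-\hat s_{23})>0 .$$
So (I) is necessary and sufficient in this case.

The largest value of (9) occurs where $\varphi^2+\psi^2=2|\rho|$. There $\theta_5=m(1+K-K|\rho|)$, which is at most 1 exactly when $w\hat s_{12}\ge w'\min(\hat s_{13},\hat s_{23})$. If so, the whole curve in the square is feasible. If not, four arcs at its ends remain.

*Next let $w_{+-}=0$, $w_{-+}>0$, $w_{--}>0$, and $\hat m_{-+}=\hat m_{--}=0$.* These say that $\hat s_3=\hat s_{123}=0$, $\hat s_1=\hat s_2>0$, and $\hat s_{13}=\hat s_{23}>0$. Put $w''=2(\hat s_1+\hat s_{13})$, so that $\pi=(w-w'')/(w+w'')$ and $\pi<\pi'<1$. We need $w>w''$, and $m>0$ means $\hat s_\emptyset>\hat s_{12}$. On the line $\varphi=0$, expression (1) decreases as $|\psi|$ grows. At $\psi=\pm1$ it equals
$$m^2(1+K)=\frac{(\hat s_\emptyset-\hat s_{12})^2}{w^2-w''^2}.$$
This is less than 1 exactly when $\hat s_\emptyset\hat s_{12}>(\hat s_1+\hat s_{13})^2$, an inequality that itself implies $w>w''$. So (II) is necessary and sufficient here, and the feasible part of the line is one or two arcs. Exchanging the cherries gives (III).

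Thus (i) implies (iii). Under (iii) there is a continuum of exact fits, and these are all the ML points on $T$. They have finite edge lengths because $\pi,\pi',m>0$. This proves (ii) and the description (2).

Finally, (I) is invariant under relabeling the taxa. By (3), the maximum of $\ell$ on $T$ under (I) is
$$\sum_{\hat s_\alpha>0}\hat s_\alpha\ln\frac{\hat s_\alpha}{c}-c\,H(w'/c),$$
where $H$ is the binary entropy function. For each of the three trees, the corresponding $w'$ is less than $c/2$. The best trees are therefore those with the smallest $w'$, which are the most parsimonious ones. □

PROOF OF THEOREM 2. We show that every face has finitely many critical points, by induction on the number of edges. First suppose that some edge has length zero.

- If it is an internal edge, contracting it gives a smaller spider.
- If it is a pendant edge in a cherry, the likelihood factors into that of a single edge and that of a smaller spider.
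- If it joins a leaf to the center, the likelihood factors into those of single edges and three-leaf stars.

The factors have separate parameters, and restrictions of complete data are complete. So the induction hypothesis applies, and it remains to treat the open face. Suppose it has a critical curve $\Gamma$.

*Step 1: An inequality at each point of $\Gamma$.* Fix a point and $j\ge1$, and write $\equiv$ for $\equiv_j$. We claim that
$$\sum_\alpha d_j(\alpha)\le0.\tag{10}$$
Here the patterns are not weighted by their counts. We also claim that, if equality holds and $S_j\ne\emptyset$, one of the following situations occurs.

- *Type 1.* All variables outside one leg satisfy $z\equiv1$.
- *Type 2.* One cherry has variables $v,v'$ with $z_v\equiv-1$ and $z_{v'}\equiv1$. Every other variable satisfies $z\equiv1$ or $z\equiv\pm i$, and in at least two legs all variables satisfy $z\equiv\pm i$.

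If $S_j=\emptyset$, then $d_j\ge0$. Since all counts are positive, Lemma 2(a) gives $d_j=0$.

If $S_j$ contains all variables of some leg, then $d_j\le0$, and again Lemma 2(a) gives $d_j=0$. So $S_j$ contains no variable of another leg, and every pattern lies in $R_j$. Reversing the sign of a variable outside that leg shows that it has $z^2\equiv1$, and hence $z\equiv1$. This is type 1.

In the remaining case, $S_j$ contains no leaf variable and at most one variable from each cherry. Choose $v\in S_j$, and let $v'$ be the other variable of its cherry. Pair each pattern $\alpha\ni v$ with the pattern $\alpha'$ obtained by replacing $v$ with $v'$ and keeping all signs. The two cannot both lie in $R_j$, for then $z_{v'}\equiv z_v\equiv-1$. So $R_j$ contains at most half of all patterns. On the other hand, each variable in $S_j$ belongs to exactly half of all patterns. This proves (10).

Equality requires that $S_j=\{v\}$ and that exactly one member of each pair lie in $R_j$. If all patterns containing $v$ lie in $R_j$, reversing signs gives type 1, as before.

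Otherwise take $\alpha\ni v$ outside $R_j$, and let $\delta$ be $\alpha$ with the sign of $v$ reversed. Since $z_v^2\equiv1$, the pattern $\delta$ is also outside $R_j$. Therefore $\alpha',\delta'\in R_j$, which gives $z_{v'}^2\equiv1$ and so $z_{v'}\equiv1$. The two members of any pair now have opposite values of $Z$ modulo $\equiv$, and one of these values is $-1$. Hence $Z\equiv\pm1$ for every pattern.

Reversing signs shows that each variable outside this cherry has $z^2\equiv\pm1$. As it is not in $S_j$, it has $z\equiv1$ or $z\equiv\pm i$. Every pattern must contain an even number of variables of the second kind. It follows that the two variables of any other cherry are of the same kind, and that the number of legs of the second kind is even. This number is not zero, since otherwise $Z_\alpha\equiv-1$. This is type 2, and the claim is proved.

*Step 2: Equality holds everywhere.* By Lemma 2(b) and (10), the rational function $\prod_\alpha g_\alpha$ has nonpositive order at every point of $\Gamma$. Its orders sum to zero. Hence (10) is an equality at every point and for every $j$.

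At a point where some variable has a pole, let $M$ be the largest order of such a pole. We give the point the type that occurs for $j=M$.

*Step 3: Type 2 does not occur.* For each leg $r$, let $Q_r$ be the product of its two variables if it is a cherry, and the square of its variable if it is a leaf. We check that $Q_rQ_{r'}$ has no poles when $r\ne r'$.

At a point of type 1, one leg has $\operatorname{ord}Q\ge-2M$, and all others have $\operatorname{ord}Q\ge2M$. At a point of type 2, the pole of $h_v$ is canceled by the zero of $h_{v'}$, and all other variables are finite. At all remaining points, every variable is finite.

So $Q_rQ_{r'}$ is constant. Its value at the original real critical points lies in $(-1,1)$. At a point of type 2, however, two legs have all their variables equal to $t(\pm i)=\pm i$. For these legs $Q_rQ_{r'}=\pm1$, which is impossible.

*Step 4: Conclusion.* Every pole of a variable is now at a point of type 1. So the product of any two variables from different legs has no poles, and is constant. There are at least three legs, and the first variable of each is positive at the original critical points. The products therefore determine these first variables, and then all the others. Thus every coordinate is constant on $\Gamma$, a contradiction. □

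PROOF OF THEOREM 3. By (3), $a=x_1x_2$ and $b=x_3x_4$ are independent at each site. Let $p=\Pr(a=-)\le1/2$. If $p=0$, conditions (I) and (II) cannot hold, so assume $p>0$ when bounding their probability.

Under (I) or (II), the number $J$ of sites with $b=-$ satisfies $2\le J<c/2$. All of these sites have $a=-$, and $\hat s_1=\hat s_2$. Condition on the values of $b$ at all sites, with $J$ in this range. The $J$ sites all have $a=-$ with probability $p^J\le p^2$.

Independently, the number $N=\hat s_1+\hat s_2$ is binomial with parameters $c-J$ and $p$. Given $N$, the count $\hat s_1$ is binomial, so
$$\Pr(\hat s_1=\hat s_2\mid N)\le\binom{N}{\lfloor N/2\rfloor}2^{-N}\le(N+1)^{-1/2}.$$
Jensen's inequality and the bound $\mathbb E[1/(N+1)]\le1/((c-J+1)p)$ show that the expectation of the right side is at most $(pc/2)^{-1/2}$. Hence (I) or (II) holds with probability at most
$$p^2(pc/2)^{-1/2}=\sqrt2\,p^{3/2}c^{-1/2}\le\tfrac12c^{-1/2}.$$
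By symmetry, the same bound applies to (III). Theorem 1 now gives the upper bound.

For the lower bound, take $\theta_1=\theta_2=\theta_5=1/2$ and $\theta_3=\theta_4=\sqrt{1-2/c}$. Then $p=3/8$, $\Pr(b=-)=1/c$, and $\varphi=\psi=0$. Consider the event that exactly two sites have $b=-$, one with pattern 13 and one with pattern 23. Its probability is
$$c(c-1)\Bigl(\frac{3}{16c}\Bigr)^2\Bigl(1-\frac1c\Bigr)^{c-2},$$
which has a positive limit.

Given this event, the other sites are independent. Patterns 1 and 2 each have probability $3/16$, while the probabilities of patterns $\emptyset$ and 12 tend to $7/16$ and $3/16$. The difference $\hat s_1-\hat s_2$ is a symmetric random walk with steps $0,\pm1$ and a fixed step distribution. By the local limit theorem, it equals zero with probability of order $c^{-1/2}$. The remaining inequalities of (II) fail with exponentially small probability, by Hoeffding's inequality, since $7\cdot3>3^2$. So (II) holds with probability at least $\kappa c^{-1/2}$ for large $c$. □

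## Conclusions

On four taxa, a continuum of optimal finite edge lengths can be recognized from the eight pattern counts before any optimization is run. It occurs only when, for one cherry of the tree, neither taxon ever differs from all three others. When it occurs, equations (1) and (2) give every optimal point.

Theorem 2 confirms the expectation of Chor et al. (2000) for all spiders, but we have not proved it for every tree. The first binary tree left open is the six-taxon caterpillar. Our argument relies on formula (5), in which each pattern probability is built from binomials in freely varying coordinates, and the caterpillar does not have this form at any central vertex. The corresponding questions for four-state models are also not addressed here.

## Literature Cited

BOCHNAK, J., M. COSTE, and M.-F. ROY. 1998. Real algebraic geometry. Springer, Berlin.

CAVENDER, J., and J. FELSENSTEIN. 1987. Invariants of phylogenies in a simple case with discrete states. J. Classif. **4**:57–71.

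CHOR, B., M. D. HENDY, B. R. HOLLAND, and D. PENNY. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

CHOR, B., A. KHETAN, and S. SNIR. 2003. Maximum likelihood on four taxa phylogenetic trees: analytic solutions. *In* Proceedings of RECOMB 2003.

CLANCY, D., JR., H. LYU, and S. ROCH. 2025. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

COHEN, D., G. DENHAM, M. FALK, and A. VARCHENKO. 2011. Critical points and resonance of hyperplane arrangements. Can. J. Math. **63**:1038–1057.

DINH, V., and F. A. MATSEN IV. 2017. The shape of the one-dimensional phylogenetic likelihood function. Ann. Appl. Probab. **27**:1646–1677.

FELSENSTEIN, J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. **17**:368–376.

FOROUGHMAND-ARAABI, M.-H., and S. GOLIAEI. 2026. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

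GARCÍA PUENTE, L. D., M. GARROTE-LÓPEZ, and E. SHEHU. 2024. Computing algebraic degrees of phylogenetic varieties. Algebr. Stat. **14**.

HILL, M., S. ROCH, and J. I. RODRIGUEZ. 2024. Maximum likelihood estimation for unrooted 3-leaf trees: an analytic solution for the CFN model. Bull. Math. Biol. **86**.

HILL, M., and J. I. RODRIGUEZ. 2024. A maximum likelihood estimator for quartets under the Cavender-Farris-Neyman model. ACM Commun. Comput. Algebra **58**.

HOŞTEN, S., A. KHETAN, and B. STURMFELS. 2005. Solving the likelihood equations. Found. Comput. Math. **5**:389–407.

HUH, J. 2013. The maximum likelihood degree of a very affine variety. Compos. Math. **149**:1245–1266.

HUH, J., and B. STURMFELS. 2014. Likelihood geometry. *In* Combinatorial algebraic geometry. Springer, Cham. arXiv:1305.7462.

KOSTA, D., and K. KUBJAS. 2019. Maximum likelihood estimation of symmetric group-based models via numerical algebraic geometry. Bull. Math. Biol. **81**:337–360.

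NEYMAN, J. 1971. Molecular studies of evolution: a source of novel statistical problems. Pp. 1–27 *in* Statistical decision theory and related topics. Academic Press, New York.

ROGERS, J., and D. SWOFFORD. 1999. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. Mol. Biol. Evol. **16**:1079–1085.

STEEL, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.
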